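# Primal retrieval for arbitrary atomic sets under Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A method is described for converting an approximate dual solution of a gauge-constrained least-squares problem into a sparse primal solution of comparable accuracy. The dictionary may be any compact set, accessed through an oracle that returns an exposed atom. No nondegeneracy is assumed. Instead, the observations carry Gaussian noise. Fix a tolerance $\epsilon$ and a failure probability. Outside a noise event of that probability, every $\epsilon$-optimal dual vector yields, through a randomized algorithm, a primal solution with duality gap at most $2\epsilon$. The solution has $O(\nu)$ atoms, where $\nu$ bounds the degrees of freedom of the fit. The number of oracle calls is $O(\nu\log\log(1/\epsilon))$ plus $\nu$ times a logarithm of the dimension and the signal-to-noise ratio. If either the noise or the dual vector is withheld, methods that build their output from the oracle's answers need $\Omega(\log(1/\epsilon))$ calls, even in the plane. The analysis rests on a probabilistic atom-identification rule, valid for every smooth convex loss, whose threshold is proportional to the dual suboptimality rather than to its square root.

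**Keywords.** convex analysis, atomic sparsity, primal retrieval, safe screening, smoothed analysis

## 1 Introduction

Suppose that a model is to be assembled from a few elements of a compact dictionary $\mathcal A\subset\mathbb R^n$, so as to explain observations $b\in\mathbb R^m$ taken through a linear map $M$. For a convex loss $f$, the task is to

$$
\text{find } x\in\mathbb R^n \quad\text{such that}\quad f(b-Mx)\le\alpha \quad\text{and}\quad \operatorname{card}_{\mathcal A}(x)\le k. \tag{P}
$$

Here $\operatorname{card}_{\mathcal A}(x)$ is the least number of atoms of which $x$ is a nonnegative combination.

The usual convex relaxation bounds the gauge of $x$ in place of its cardinality. Its dual has only $m$ variables, which is attractive when $n$ is large, but a dual solution must still be turned into a list of atoms and weights. Fan, Fang, and Friedlander [9] call this step *primal retrieval*. They give rules for finite dictionaries and for rank-one matrices, with guarantees that depend on a nondegeneracy margin or a singular-value gap. They leave open the design of rules for other dictionaries.

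A general dictionary is naturally accessed through an oracle that maximizes a linear function over it. With this oracle, a cutting-plane method solves the relaxation from scratch in a number of calls proportional to $\log(1/\epsilon)$. The question is therefore whether a dual solution makes the primal solution substantially cheaper. We show that for worst-case data it need not, and that for noisy data it improves the dependence on $\epsilon$ exponentially, for every dictionary.

### 1.1 Approach

For the least-squares loss, our results on the number of oracle calls are as follows.

| Observations | Dual vector supplied | Dependence on $\epsilon$ | Result |
|---|---|---|---|
| Gaussian noise | any $\epsilon$-optimal vector | $O(\log\log(1/\epsilon))$ | Theorem 7 |
| Gaussian noise | none | $\Omega(\log(1/\epsilon))$ | Theorem 9(a) |
| worst case | the exact solution | $\Omega(\log(1/\epsilon))$ | Theorem 9(b) |

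Only $b$ is random. The dictionary and the operator are arbitrary, and the dual vector may come from any algorithm and depend on $b$ in any way.

The upper bound has three ingredients. The first is geometric: under noise, the sublevel sets of the dual objective at a prescribed scale are symmetric about the minimizer up to a polynomial factor, however elongated they are. This also gives a sharper atom-identification rule (§5). The second is a random projection that reduces the dimension to the order of the degrees of freedom (§6.1). The third is a routine that uses the symmetry to learn the shape of a sublevel set by bisecting on the *exponent* of the step length (§6.2).

> **Algorithm 1: primal retrieval**
>
> **Input:** dual vector $y$, tolerance $\epsilon$, reduced dimension $\ell$, and the constants $R,\kappa$ defined below.
>
> 1. Draw an $\ell\times m$ matrix $S$ and form the reduced dual function $G$ of (6).
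> 2. Run the routine of §6.2 on $G$ with the parameters (8).
> 3. Solve the linear program (PR) for weights on the atoms found.
>
> **Return** the weighted sum of these atoms.

The output has a number of atoms proportional to the degrees of freedom, which can exceed the least cardinality $k$ in (P). Proposition 8 compares the two. The retrieval theorem concerns the gauge-constrained relaxation with the least-squares loss, and it counts oracle calls in exact arithmetic.

## 2 Related work

Gap-based screening rules discard atoms whose slack exceeds a multiple of the square root of the duality gap. They were developed by Ndiaye et al. [17], among others, and extended to all dictionaries in [9]. For rank-one dictionaries, the retrieval error bound in [9] is of order $\epsilon^{1/4}$ when the dual error is $\epsilon$. Ding et al. [8] obtain order $\epsilon^{1/2}$ for strictly complementary semidefinite programs.

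Primal solutions can also be read from the history of a cutting-plane method [14, 18]. Recent work makes such certificates adaptive to dimension [12] and applies them to linear oracles [24]. These bounds are logarithmic in the accuracy. Carmon et al. [7] recover a solution of one side of a saddle problem from logarithmically many regularized solves of the other side. Garber [11] obtains sparsity-dependent oracle bounds under complementarity conditions. Our setting differs in that a single dual vector is given, with no history and no solver. Megiddo [16] showed that in linear programming one optimal solution does not, in the strongly polynomial sense, help to find an optimal basis. Theorem 9(b) is an oracle statement in the same spirit.

Nondegeneracy is known to be generic in a qualitative sense [4, 19]. Quantitative smoothed bounds have been studied for perturbed polytopes [21] and for perturbed linear objectives over 0/1 polytopes [10]. Our estimate is affine-invariant in form, and it needs no Euclidean conditioning of the dictionary.

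Several of our tools are borrowed. Lemma 10 is a contact-set argument of Alexandrov–Bakelman–Pucci type, with a general convex comparison function as in [6]. We apply it to the log-Laplace transform that underlies the entropic barrier [5]. The dimension reduction is a Hessian sketch [20]. Successive orthogonal queries were used to round convex bodies in [1, 3].

## 3 Preliminaries

We adjoin the origin to the compact dictionary $\mathcal A$, which changes no cardinalities. The unit ball of the gauge $\gamma_{\mathcal A}$ is then $\operatorname{conv}\mathcal A$. Define

$$
K=M(\operatorname{conv}\mathcal A),\qquad R=\max_{u\in K}\|u\|,\qquad \sigma_K(y)=\max_{u\in K}\langle u,y\rangle ,
$$

and assume $R>0$. Norms are Euclidean, and $\mathbb B$ is the unit ball. An *oracle call* at $y$ returns an atom $a$ with $\langle Ma,y\rangle=\sigma_K(y)$.

**Definition 1 (Slack and exposed atoms).** The slack of $u\in K$ at $y$ is $s_y(u)=\sigma_K(y)-\langle u,y\rangle\ge0$. The $\theta$-exposed atoms are

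$$
\mathcal E(y,\theta)=\{a\in\mathcal A: s_y(Ma)\le\theta\}.
$$

We write $\Pi_K$ for the projection onto $K$, and $\xi$ for a standard Gaussian vector in $\mathbb R^m$. The Gaussian width of a set $U$ is $w(U)=\mathbb E\sup_{u\in U}\langle u,\xi\rangle$.

## 4 The relaxation and its dual

After rescaling the dictionary, the gauge constraint is $\gamma_{\mathcal A}(x)\le1$. In terms of the fit $u=Mx$, the relaxation and its dual are

$$
\min_{u\in K}\ p(u):=f(b-u),\qquad\qquad \min_{y\in\mathbb R^m}\ d(y):=f^*(y)-\langle b,y\rangle+\sigma_K(y).
$$

The loss $f$ is convex with a Lipschitz gradient, so $f^*$ is strongly convex and the dual solution $y^*$ is unique. Let $u^*$ be an optimal fit, and put $\Delta(y)=d(y)-d(y^*)$. Strong duality gives $p(u^*)+d(y^*)=0$.

The duality gap splits into two nonnegative terms:

$$
p(u)+d(y)=\big[f(b-u)+f^*(y)-\langle b-u,y\rangle\big]+s_y(u). \tag{1}
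$$

Hence $s_y(u^*)\le\Delta(y)$. In particular $s_{y^*}(u^*)=0$, so every atom with positive weight in a convex combination that yields $u^*$ belongs to $\mathcal E(y^*,0)$.

**Assumption 2 (Noisy observations).** The observations are $b=\bar b+\rho\xi$, where $\rho>0$ and $\bar b\in\mathbb R^m$ is arbitrary. The objects $\mathcal A$, $M$, $f$, and $\bar b$ do not depend on $\xi$.

## 5 Atom identification

For a failure probability $\eta\in(0,1)$, define

$$
\kappa=1+1200\,\frac{m^{3/2}R}{\eta\rho}.
$$

We measure a dual displacement $v$ by its effect on the points of $K$ that are nearly exposed by $y^*$. At scale $T>0$, this is the seminorm

$$
|v|_T=\sup_{u\in K}\frac{|\langle u-u^*,v\rangle|}{T+s_{y^*}(u)} .
$$

For all data, (1) gives the one-sided bound $\langle u-u^*,y-y^*\rangle\le\Delta(y)+s_{y^*}(u)$. Noise supplies a bound on the other side as well.

**Theorem 3 (Two-sided growth).** Suppose Assumption 2 holds, and fix $T>0$. With probability at least $1-\eta$,

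$$
\Delta(y)\ \ge\ \frac T\kappa\,\min\big\{|y-y^*|_T,\ |y-y^*|_T^2\big\}\qquad\text{for all }y\in\mathbb R^m. \tag{2}
$$

**Corollary 4 (Identification at the scale of the gap).** Suppose Assumption 2 holds, and fix $\epsilon>0$. With probability at least $1-\eta$, every $y$ with $\Delta(y)\le\epsilon$ satisfies

$$
\tfrac12 s_{y^*}(u)-2\kappa\epsilon\ \le\ s_y(u)\ \le\ \tfrac32 s_{y^*}(u)+3\kappa\epsilon\qquad\text{for all }u\in K.
$$

Consequently,

$$
\mathcal E(y^*,0)\subseteq\mathcal E(y,3\kappa\epsilon)\subseteq\mathcal E(y^*,10\kappa\epsilon).
$$

Both results are proved in Appendix A. The first inclusion says that screening at threshold $3\kappa\epsilon$ keeps every optimal atom. The second says that each atom kept is nearly exposed by $y^*$. If all other atoms have optimal slack at least $\delta$, then the exposed atoms are identified exactly once $\epsilon<\delta/(10\kappa)$. The deterministic rule of [9] requires $\epsilon=O(\delta^2)$.

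**Example 5 (The square root is needed without noise).** Take $\mathcal A=\{0,1\}\subset\mathbb R$, $M=1$, the least-squares loss, and $b=\sqrt\epsilon/2<1$. The atom $1$ has positive optimal weight. The vector $y=-\sqrt\epsilon$ has $\Delta(y)=\epsilon$, and it gives that atom the slack $\sqrt\epsilon$.

## 6 Primal retrieval

From now on $f=\frac12\|\cdot\|^2$, so that $u^*=\Pi_K(b)$ and $y^*=b-u^*$. Given a dual vector $y$, put $u_0=b-y$. By (1), the duality gap is

$$
Q(u):=p(u)+d(y)=\tfrac12\|u-u_0\|^2+s_y(u). \tag{3}
$$

Taking $u=u^*$ gives

$$
\Delta(y)=\tfrac12\|y-y^*\|^2+s_y(u^*). \tag{4}
$$

We seek a short convex combination of atoms at which $Q$ is small.

### 6.1 Reduction to the degrees of freedom

The degrees of freedom of the fit at noise level $r$ are $\operatorname{df}(r)=\mathbb E\operatorname{div}\Pi_K(\bar b+r\xi)$; see [22, 23]. Gaussian integration by parts gives

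$$
r\operatorname{df}(r)=\mathbb E\langle\xi,\Pi_K(\bar b+r\xi)\rangle. \tag{5}
$$

Let $\nu$ be any number with

$$
\nu\ \ge\ 1+\sup\{\operatorname{df}(r): r>0,\ \rho^2\le r^2\le\rho^2+\epsilon\}.
$$

The choice $\nu=1+\min\{m,\,w(K)/\rho\}$ is always admissible.

For $\ell<m$, let $S$ be an $\ell\times m$ matrix with independent $N(0,1/\ell)$ entries, drawn after $y$ is given. For $\ell=m$, let $S=I$. The reduced dual function on $\mathbb R^\ell$ is

$$
G(z)=\tfrac12\|z\|^2+\sigma_K(y+S^\top z)-\sigma_K(y)-\langle Su_0,z\rangle. \tag{6}
$$

A *cut* at $z$ is a pair $(g,c)$ such that $\langle g,\cdot\rangle-c\le G$, with equality at $z$. Since $G(0)=0$, every cut has $c\ge0$. After one initial call to evaluate $\sigma_K(y)$, each oracle call at $y+S^\top z$ returns an atom $a$ and gives the cut

$$
g=S(Ma-u_0)+z,\qquad c=s_y(Ma)+\tfrac12\|z\|^2. \tag{7}
$$

Given cuts $(g_j,c_j)$ from atoms $a_j$, the algorithm returns $x=\sum_j\lambda_ja_j$, where $\lambda$ is a basic optimal solution of

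$$
\min_{\lambda\ge0}\ \sum_j\lambda_jc_j\quad\text{subject to}\quad\sum_j\lambda_jg_j=0,\quad\sum_j\lambda_j=1. \tag{PR}
$$

Such a solution has at most $\ell+1$ nonzero entries.

### 6.2 Collecting the atoms

The routine takes positive parameters $\beta,H,\Gamma,r_0,r_1$. Write $\mathcal L=\{z:G(z)\le H\}$.

1. **(Find the shape.)** For $i=1,\dots,\ell$, choose a unit vector $w_i$ orthogonal to $q_1,\dots,q_{i-1}$. Bisect on the integer $j$ in the range $0\le j\le\lfloor\log_2(r_1/r_0)\rfloor+1$ to find $z_i=2^jr_0w_i$ with $z_i\in\mathcal L$ and $2z_i\notin\mathcal L$. Take a cut $(g_i,c_i)$ at $2z_i$ and set $q_i=g_i/(H+c_i)$.

2. **(Tilt.)** Set $\theta=\beta/(8\ell\Gamma)$ and $q=\theta\sum_iq_i$. Define the box and the model
$$
\mathcal B=\{z:|\langle q_i,z\rangle|\le16\ell\Gamma\text{ for all }i\},\qquad \check G(z)=\langle q,z\rangle+\max_j\{\langle g_j,z\rangle-c_j\},
$$
where $j$ runs over all cuts collected so far.

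3. **(Cut.)** While $\min_{\mathcal B}\check G<-5\beta/4$, add a cut at the centroid of $\{z\in\mathcal B:\check G(z)\le-9\beta/8\}$.

Step 3 alone would give a combination of cuts whose slope is only approximately zero. The tilt forces the remaining slope into the cone generated by $-q_1,\dots,-q_\ell$, where the cuts from Step 1 cancel it exactly.

**Proposition 6 (Certificates from symmetric sublevel sets).** Let $G:\mathbb R^\ell\to\mathbb R$ be any convex function with $G(0)=0$. Suppose that $0<\beta\le H$, $\Gamma\ge1$, and

$$
\inf G\ge-\beta,\qquad r_0\mathbb B\subseteq\mathcal L\subseteq r_1\mathbb B,\qquad-\mathcal L\subseteq\Gamma\mathcal L .
$$

Then the routine stops after

$$
O\big(\ell\log\log(16\,r_1/r_0)+\ell\log(2\ell\Gamma H/\beta)\big)
$$

cuts, and (PR) is then feasible with value at most $3\beta/2$.

The proof is in Appendix B. Algorithm 1 sets $T=4\kappa\epsilon$ and uses

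$$
\beta=\tfrac98\epsilon,\quad H=3T,\quad\Gamma=40\kappa(1+\|S\|^2),\quad r_0=\frac{T}{\sqrt T+4R\|S\|},\quad r_1=5\sqrt T. \tag{8}
$$

It reports failure if a step cannot be carried out or if the number of cuts exceeds the bound of Proposition 6.

### 6.3 Oracle complexity

**Theorem 7 (Primal retrieval for every dictionary).** There is an absolute constant $C_0$ with the following property. Let $\mathcal A$ be compact, let $f=\frac12\|\cdot\|^2$, and suppose Assumption 2 holds. Fix $\epsilon>0$ and $\eta\in(0,1/4]$, and set $\ell=\min\{m,\lceil C_0\nu/\eta\rceil\}$.

With probability at least $1-2\eta$ over $b$, the following holds for every $y$ with $\Delta(y)\le\epsilon$. With probability at least $1-2\eta$ over $S$, Algorithm 1 makes

$$
O\!\left(\ell\log\frac{m(1+R/\rho)}{\eta}+\ell\log\log\Big(16+\frac{R^2}{\epsilon}\Big)\right)
$$

oracle calls and returns $x$ with

$$
\gamma_{\mathcal A}(x)\le1,\qquad\operatorname{card}_{\mathcal A}(x)\le\ell+1,\qquad p(Mx)+d(y)\le2\epsilon .
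$$

The proof is in Appendix C. The last inequality can be checked directly, so a successful run certifies both $x$ and $y$. If the relaxation has optimal value at most $\alpha$, then $x$ satisfies (P) with misfit $\alpha+2\epsilon$ and cardinality $\ell+1$.

Steps 1–3 and (PR) take place in dimension $\ell$. We use exact centroids to keep the proof short. Approximate centroids computed by random walks support the same volume argument [2].

The next result relates the degrees of freedom to cardinality. It is proved in Appendix D.

**Proposition 8 (Degrees of freedom and cardinality).** Suppose $\mathcal A$ is covered by countably many Lipschitz images of subsets of $\mathbb R^{n_{\mathcal A}}$. Let $k(b)$ be the least cardinality of an optimal solution of the relaxation with data $b$. Then

$$
\operatorname{div}\Pi_K(b)\le(n_{\mathcal A}+1)\,k(b)\qquad\text{for almost every }b.
$$

Finite dictionaries have $n_{\mathcal A}=0$, however large or coherent they are. Dictionaries of shifted pulses or sinusoids have $n_{\mathcal A}$ equal to the number of continuous parameters of an atom. In these cases, for fixed $\eta$ and $n_{\mathcal A}$, the smallest admissible $\nu$ gives an output with $O(1+\bar k)$ atoms. Here $\bar k$ bounds the expected optimal cardinality at the noise levels that define $\nu$.

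For rank-one matrices, $n_{\mathcal A}$ grows with the matrix size. The spectral rule of [9] then uses fewer atoms, when its gap condition holds.

### 6.4 Limits of retrieval

Neither the noise nor the dual vector can be removed from Theorem 7.

**Theorem 9 (Lower bounds).** There are absolute constants $c>0$ and $C>1$ with the following property. Let $m=n=2$, $M=I$, and $f=\frac12\|\cdot\|^2$. Consider any method, possibly randomized, that learns about the dictionary through at most $N$ oracle calls and returns a convex combination $u$ of the origin and the atoms received. In each setting below there is a dictionary with $R\le3$ for which

$$
p(u)-p(u^*)\ge c\,C^{-N}
$$

with probability at least $4/5$.

a) Assumption 2 holds with $\bar b=(1/2,2)$ and $\rho=1/10$, and no dual vector is supplied.

b) The data are $b=(0,1)$, this vector is itself an atom, and the exact dual solution $y^*=0$ is supplied.

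The proof is in Appendix E.

## 7 Conclusion

For noisy least-squares data, one approximate dual vector reduces the dependence of the primal oracle cost on the accuracy from logarithmic to doubly logarithmic, whatever the dictionary. The property responsible is the approximate symmetry of the dual sublevel sets. Noise provides this symmetry even when the problem is arbitrarily ill-conditioned.

Three questions remain. We do not know whether the term $\log\log(1/\epsilon)$ is necessary. The retrieval theorem does not cover other losses or the penalized and misfit-constrained relaxations. Finally, it would be useful to know for which curved dictionaries the number of atoms can be reduced to the optimal cardinality at the same oracle cost.

# Appendix

## A Proofs of Theorem 3 and Corollary 4

For most data, the dual objective grows at least as fast as a small multiple of any convex function fixed in advance. Write

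$$
D_\psi(y,y')=\psi(y)-\psi(y')-\langle\nabla\psi(y'),y-y'\rangle .
$$

**Lemma 10 (Comparison).** Let $\psi:\mathbb R^m\to\mathbb R$ be a fixed convex $C^2$ function with $\|\nabla\psi\|\le R$, and let $\delta=\eta\rho/(4R\sqrt m)$. Under Assumption 2, with probability at least $1-\eta$,

$$
\Delta(y)\ge\delta D_\psi(y,y^*)\qquad\text{for all }y. \tag{9}
$$

*Proof.* Put $h=f^*+\sigma_K$, and write $y^*(b)$ and $\Delta_b$ to show the dependence on the data. Since $h$ is closed and strongly convex, $y^*=\nabla h^*$ is Lipschitz. Let $\mathcal G$ be the closed set of $b$ for which (9) holds, and define the locally Lipschitz map

$$
\Psi(b)=b-\delta\nabla\psi(y^*(b)).
$$

*The map $\Psi$ sends $\mathcal G$ onto $\mathbb R^m$.* Given $c\in\mathbb R^m$, the function $h-\delta\psi-\langle c,\cdot\rangle$ is closed and coercive. Let $\hat y$ minimize it, and put $b=c+\delta\nabla\psi(\hat y)$. Minimality says that

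$$
h(y)-h(\hat y)-\langle b,y-\hat y\rangle\ge\delta D_\psi(y,\hat y)\ge0\qquad\text{for all }y.
$$

Thus $\hat y=y^*(b)$, $b\in\mathcal G$, and $\Psi(b)=c$.

*The Jacobian of $\Psi$ is at most one on $\mathcal G$.* At almost every $b$, the map $y^*$ has a derivative $B$, which is symmetric and positive semidefinite. Fix such a $b\in\mathcal G$, and put $A=\nabla^2\psi(y^*(b))$. For $b'=b+tv$,

$$
\Delta_b(y^*(b'))+\Delta_{b'}(y^*(b))=\langle b'-b,\,y^*(b')-y^*(b)\rangle=t^2\langle v,Bv\rangle+o(t^2).
$$

The second term on the left is nonnegative. By (9), the first is at least $\frac12\delta t^2\langle Bv,ABv\rangle+o(t^2)$. Hence $\delta BAB\preceq2B$.

The eigenvalues of $\delta AB$ are those of $\delta B^{1/2}AB^{1/2}$, so they lie in $[0,2]$. It follows that $|\det D\Psi(b)|=|\det(I-\delta AB)|\le1$.

*Change of variables.* Let $\phi$ be the density of $b$, and put $a=\delta R/\rho=\eta/(4\sqrt m)$. Because $\|\Psi(b)-b\|\le\delta R$, we have $\phi(\Psi(b))\le\phi(b)e^{a\|\xi\|}$. The area formula gives

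$$
1\le\int_{\mathcal G}\phi(\Psi(b))\,|\det D\Psi(b)|\,db\le\mathbb E\big[\mathbf 1_{\mathcal G}\,e^{a\|\xi\|}\big]\le\mathbb Ee^{a\|\xi\|}-\mathbb P(b\notin\mathcal G).
$$

By Gaussian concentration, $\mathbb Ee^{a\|\xi\|}\le e^{a\sqrt m+a^2/2}\le e^{\eta/2}\le1+\eta$. ∎

*Proof of Theorem 3.* Put $t=T/(4m)$ and

$$
\psi(y)=t\log\int_Ke^{\langle u,y\rangle/t}\,du,
$$

with Lebesgue measure on the affine hull of $K$. This function is smooth and convex, and its gradient lies in $K$. By Lemma 10, we may assume that (9) holds.

Fix $y$ and let $v=y-y^*$. Let $U$ be a random point of $K$ with density $\pi(u)\propto e^{\langle u,y^*\rangle/t}$ and mean $\bar u$. Put $Z=\langle U-\bar u,v\rangle/t$. Its positive and negative parts have a common mean $\mu$.

We first bound $\Delta(y)$ from below in terms of $\mu$. We have $D_\psi(y,y^*)=t\log\mathbb Ee^Z$ and $e^Z=e^{Z_+}+e^{-Z_-}-1$. Jensen's inequality gives $\mathbb Ee^Z\ge2\cosh\mu-1$. This is at least $1+\mu^2\ge e^{\mu^2/2}$ when $\mu\le1$, and at least $e^{\mu/2}$ when $\mu\ge1$. Therefore

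$$
\Delta(y)\ge\tfrac12\delta t\min\{\mu,\mu^2\}. \tag{10}
$$

Next we show that $|v|_T\le6\mu$. Fix $u\in K$, put $s=s_{y^*}(u)$, and let $\lambda=t/(2mt+s)\le1/2$. Consider $U'=(1-\lambda)U+\lambda u$. For $z\in K$, its density at $z'=(1-\lambda)z+\lambda u\in K$ is

$$
(1-\lambda)^{-\dim K}\pi(z)\ \le\ e^{2\lambda m}\,e^{\lambda\langle z-u,y^*\rangle/t}\,\pi(z')\ \le\ e^{\lambda(2m+s/t)}\pi(z')=e\,\pi(z').
$$

Hence

$$
\lambda|\langle u-\bar u,v\rangle|=|\mathbb E\langle U'-\bar u,v\rangle|\le e\,\mathbb E|\langle U-\bar u,v\rangle|=2e\,t\mu ,
$$

that is, $|\langle u-\bar u,v\rangle|\le2e\mu(2mt+s)$. Adding the same bound for $u^*$, whose slack is zero, gives

$$
|\langle u-u^*,v\rangle|\le2e\mu(T+s)\le6\mu(T+s).
$$

Now (10) yields (2) with the constant $288m/\delta=1152\,m^{3/2}R/(\eta\rho)\le\kappa$. ∎

*Proof of Corollary 4.* Apply Theorem 3 with $T=4\kappa\epsilon$. If $\Delta(y)\le\epsilon$, then (2) gives

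$$
|y-y^*|_T\le\tfrac12. \tag{11}
$$

Now use the identity

$$
s_y(u)=s_{y^*}(u)+s_y(u^*)-\langle u-u^*,y-y^*\rangle .
$$

The middle term lies in $[0,\epsilon]$. By (11), the last term has absolute value at most $2\kappa\epsilon+\frac12s_{y^*}(u)$. The inequalities follow, and they imply the inclusions. ∎

## B Proof of Proposition 6

*Step 1.* The smallest step in each search lies in $\mathcal L$ and the largest does not. Each bisection therefore succeeds, using $O(\log\log(16r_1/r_0))$ cuts.

For $z\in\mathcal L$ we have $\langle g_i,z\rangle-c_i\le H$, so $\langle q_i,z\rangle\le1$. Since $-z/\Gamma\in\mathcal L$ as well,

$$
|\langle q_i,z\rangle|\le\Gamma\qquad\text{for all }z\in\mathcal L. \tag{12}
$$

Also, $G(2z_i)>H$ gives $\langle q_i,z_i\rangle>1/2$, while $\langle q_j,z_i\rangle=0$ for $j<i$. So the matrix $[\langle q_j,z_i\rangle]$ is triangular with determinant greater than $2^{-\ell}$, and the $q_i$ form a basis.

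We measure volume in the coordinates $\langle q_i,z\rangle$. The set $\mathcal L$ contains the simplex with vertices $0,z_1,\dots,z_\ell$, and $\mathcal L\subseteq\mathcal B$ by (12). Thus

$$
\operatorname{vol}\mathcal L\ge(2\ell)^{-\ell},\qquad\operatorname{vol}\mathcal B=(32\ell\Gamma)^\ell .
$$

*Step 2.* Let $\tilde G=G+\langle q,\cdot\rangle$, so that $\check G\le\tilde G$. By (12), $|\langle q,z\rangle|\le\beta/8$ on $\mathcal L$. A point outside $\mathcal L$ has the form $tz$ with $t>1$ and $G(z)=H$, and convexity gives $\tilde G(tz)\ge t(H-\beta/8)\ge0$. Therefore

$$
\tilde G\ge-9\beta/8\ \text{ everywhere},\qquad\tilde G\le2H\ \text{ on }\mathcal L. \tag{13}
$$

*Step 3.* Let $\mathcal P=\{z\in\mathcal B:\check G(z)\le-9\beta/8\}$ and $\tau=\beta/(32H)$. While the loop continues, some $z^\circ\in\mathcal B$ has $\check G(z^\circ)<-5\beta/4$. By convexity and (13), on the set $(1-\tau)z^\circ+\tau\mathcal L$ we have

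$$
\check G\le-5\beta/4+\tau(2H+5\beta/4)\le-9\beta/8 .
$$

Hence $\operatorname{vol}\mathcal P\ge(\tau/(2\ell))^\ell$.

By (13), the new tilted cut has value at least $-9\beta/8$ at the centroid of $\mathcal P$. If its slope is zero, the loop stops. Otherwise the next set $\mathcal P$ lies in a half-space whose boundary passes through that centroid. Grünbaum's theorem [13] states that such a half-space contains at most a fraction $1-1/e$ of the volume of a convex body. The loop therefore runs at most $1+3\ell\log(2048\,\ell^2\Gamma H/\beta)$ times.

*The certificate.* At termination, the minimax theorem gives a convex combination $(\bar g,\bar c)$ of cuts with

$$
\langle q+\bar g,z\rangle-\bar c\ge-5\beta/4\qquad\text{for all }z\in\mathcal B .
$$

Write $q+\bar g=\sum_i\alpha_iq_i$. Minimizing over $\mathcal B$ gives $16\ell\Gamma\sum_i|\alpha_i|+\bar c\le5\beta/4$. Since $\bar c\ge0$, we obtain $|\alpha_i|<\theta$ and $\bar c\le5\beta/4$. Now

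$$
\bar g+\sum_{i=1}^\ell\frac{\theta-\alpha_i}{H+c_i}\,g_i=0 .
$$

This is a nonnegative combination of cuts with total weight at least one. Its offset is at most $\bar c+2\theta\ell\le3\beta/2$. Dividing by the total weight gives a feasible point of (PR) with value at most $3\beta/2$. ∎

## C Proof of Theorem 7

We use the following deviation inequality [15]. For a bounded set $\mathcal U\subset\mathbb R^m$, a Gaussian matrix $S$ as in §6.1, and $t\ge1$, with probability at least $1-2e^{-t^2}$,

$$
\sup_{v\in\mathcal U}\big|\|Sv\|-\|v\|\big|\le\frac{C_1}{\sqrt\ell}\Big(w(\mathcal U)+t\sup_{v\in\mathcal U}\|v\|\Big), \tag{14}
$$

where $C_1$ is an absolute constant.

*Two events for the noise.* The first event is (2) with $T=4\kappa\epsilon$. The second is

$$
w(\mathcal C)\le3\sqrt{\epsilon\nu/\eta},\qquad\text{where }\ \mathcal C=\{u\in K:p(u)-p(u^*)\le2\epsilon\}. \tag{15}
$$

To bound its probability, let $\varphi(b)=\max_{u\in K}\{\langle b,u\rangle-\frac12\|u\|^2\}$. This function is convex, with gradient $\Pi_K$. Put $\tau^2=\eta\epsilon/\nu\le\epsilon$. For an independent standard Gaussian vector $\zeta$, define

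$$
J(b)=\mathbb E_\zeta\,\varphi(b+\tau\zeta)-\varphi(b)\ge0 .
$$

By (5), the derivative of $r\mapsto\mathbb E\varphi(\bar b+r\xi)$ is $r\operatorname{df}(r)$. Hence

$$
\mathbb EJ(b)=\int_\rho^{\sqrt{\rho^2+\tau^2}}r\operatorname{df}(r)\,dr\le\tfrac12\nu\tau^2\le\eta\epsilon ,
$$

and $J(b)\le\epsilon$ with probability at least $1-\eta$. Restricting the maximum in $\varphi(b+\tau\zeta)$ to $\mathcal C$ gives $J(b)\ge\tau w(\mathcal C)-2\epsilon$. So (15) holds with probability at least $1-\eta$.

Fix $b$ in both events, and fix any $y$ with $\Delta(y)\le\epsilon$.

*Two events for the sketch.* Let $\mathcal U=\{u-u_0:u\in K,\ Q(u)\le2\epsilon\}$. By (3), this set lies in $2\sqrt\epsilon\,\mathbb B$. It also lies in $\mathcal C-u_0$, because $Q(u)=p(u)-p(u^*)+\Delta(y)$.

Apply (14) with $t^2=\log(2/\eta)$, and use (15). If $C_0$ is large enough, then with probability at least $1-\eta$,

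$$
\big|\|Sv\|-\|v\|\big|\le\sqrt\epsilon/20\qquad\text{for all }v\in\mathcal U. \tag{16}
$$

Since $\mathbb E\|S\|_F^2=m$, we also have $\|S\|^2\le m/\eta$ with probability at least $1-\eta$. Both statements are trivial when $S=I$. Assume that they hold.

Define $Q_S(u)=\frac12\|S(u-u_0)\|^2+s_y(u)$. By (16),

$$
|Q_S(u)-Q(u)|\le\epsilon/8\qquad\text{whenever }u\in K\text{ and }Q(u)\le2\epsilon. \tag{17}
$$

*The hypotheses of Proposition 6.* For every $z$,

$$
G(z)\ge\tfrac12\|z\|^2+\langle S(u^*-u_0),z\rangle-s_y(u^*)\ge-Q_S(u^*)\ge-\beta ,
$$

where the last step uses $Q(u^*)=\Delta(y)\le\epsilon$ and (17). Clearly $\beta\le H$ and $\Gamma\ge1$.

It remains to check the conditions on $\mathcal L$. Put $v_0=y-y^*=u^*-u_0$. Then $\|v_0\|^2\le2\epsilon$ by (4), $\|Sv_0\|^2\le4\epsilon\le T$ by (16), and $|v_0|_T\le1/2$ by (11). Define

$$
F(v)=s_{y^*+v}(u^*)=\max_{u\in K}\{\langle u-u^*,v\rangle-s_{y^*}(u)\}\ge0 .
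$$

Then $F(v_0)\le\epsilon$, and $F(v)\le T$ whenever $|v|_T\le1$. Moreover,

$$
G(z)=\tfrac12\|z\|^2+\langle Sv_0,z\rangle+F(v_0+S^\top z)-F(v_0). \tag{18}
$$

It follows that

$$
\|z\|\le\sqrt T\ \text{ and }\ |S^\top z|_T\le\tfrac12\quad\Longrightarrow\quad G(z)\le\tfrac12T+T+T\le H. \tag{19}
$$

Since $|v|_T\le2R\|v\|/T$, this gives $r_0\mathbb B\subseteq\mathcal L$.

Conversely, let $z\in\mathcal L$. Using $\langle Sv_0,z\rangle\ge-\frac14\|z\|^2-T$ in (18), we obtain

$$
\tfrac14\|z\|^2+F(v_0+S^\top z)\le5T .
$$

In particular $\|z\|\le r_1$. By (4),

$$
\Delta(y+S^\top z)\le\|v_0\|^2+\|S^\top z\|^2+5T\le(6+20\|S\|^2)\,T .
$$

Now (2) and the triangle inequality give $|S^\top z|_T\le\kappa(7+20\|S\|^2)\le\Gamma/2$. Thus $-z/\Gamma$ satisfies both premises of (19). This proves $-\mathcal L\subseteq\Gamma\mathcal L$.

Proposition 6 therefore applies. Its count has the stated form because

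$$
\ell\le m,\qquad H/\beta\le11\kappa,\qquad\Gamma\le80\kappa m/\eta,\qquad r_1/r_0\le5+10R\sqrt{m/(\eta\epsilon)} .
$$

*The output.* The vector $x$ is a convex combination of at most $\ell+1$ atoms. Let $u=Mx$, and let $\bar z$ be the same combination of the query points. By (7), the constraint in (PR) says that $S(u-u_0)=-\bar z$. Since $s_y$ is affine,

$$
Q_S(u)=\tfrac12\|\bar z\|^2+s_y(u)\le\sum_j\lambda_jc_j\le\tfrac{27}{16}\epsilon .
$$

Suppose that $Q(u)>2\epsilon$. Then some point $u'$ between $u^*$ and $u$ has $Q(u')=2\epsilon$, and (17) gives $Q_S(u')\ge\frac{15}8\epsilon$. But $Q_S$ is convex and is at most $\frac{27}{16}\epsilon$ at both endpoints. This contradiction shows that $Q(u)\le2\epsilon$. ∎

## D Proof of Proposition 8

Let $Z_j$ be the set of vectors $Mx$ with $\operatorname{card}_{\mathcal A}(x)\le j$, and put $i=j(n_{\mathcal A}+1)+1$. The set $Z_j$ is $\sigma$-compact and is covered by countably many Lipschitz images of subsets of $\mathbb R^{i-1}$. Its $i$-dimensional Hausdorff measure is therefore zero.

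Suppose that $D\Pi_K$ has rank at least $i$ on a subset of $\Pi_K^{-1}(Z_j)$ of positive measure. Then some fixed $i$ columns of $D\Pi_K$ are independent on a subset of positive measure. By Fubini's theorem, some translate of the corresponding coordinate subspace meets that subset in positive $i$-dimensional measure. By the area formula, the image of this intersection has positive $i$-dimensional measure. This is impossible, because the image lies in $Z_j$.

Hence $\operatorname{rank}D\Pi_K(b)\le(n_{\mathcal A}+1)k(b)$ almost everywhere. Since $0\preceq D\Pi_K\preceq I$, the trace is at most the rank. ∎

## E Proof of Theorem 9

In each part we build a random dictionary from independent variables arranged in levels $0,1,2,\dots$, and we define when a query is *resolved at depth $j$*. Ties in the oracle are broken by a fixed rule. We will verify two properties.

1. Whether a query is resolved at depth $j$ depends only on the levels below $j$. If it is resolved, those levels determine the answer, which lies in a convex set $K_j\ni0$. The sets $K_j$ increase with $j$.
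2. Given the levels below $j$, a query not resolved at depth $j$ is resolved at depth $j+1$ with probability at least $1/2$.

Run the method, and reveal a new level only when the pending query is unresolved. Each query then reveals at most two levels in expectation. By Markov's inequality, with probability at least $9/10$ the output lies in $K_J$ for $J=20N$.

It then suffices to bound $\operatorname{dist}(u^*,K_J)$ from below, because $p(u)-p(u^*)\ge\frac12\|u-u^*\|^2$. Averaging over the random dictionary gives a fixed one.

*Part (a).* Let $c_0=1/500$. For each dyadic interval $I\subseteq[0,1]$ of length $2^{-j}$, take $\omega_I$ uniform on $[1,2]$. These variables form level $j$. Define

$$
\chi(x)=c_0\sum_{j\ge0}20^{-j}\sum_{|I|=2^{-j}}\omega_I\operatorname{dist}(x,\mathbb R\setminus I),\qquad\mathcal A=\{0\}\cup\{(x,1+\chi(x)):0\le x\le1\}.
$$

Let $\chi_j$ be the sum over the levels below $j$. Let $K_j$ be the convex hull of the origin and the graph of $1+\chi_j$.

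On an interval $I$ of length $2^{-j}$, the function $\chi_j$ has a constant slope $P_I$. The left and right halves of $I$ have slopes $P_I\pm c_020^{-j}\omega_I$ in $\chi_{j+1}$. Define the window

$$
W_I=[P_I-3c_020^{-j},\ P_I+3c_020^{-j}].
$$

The windows of the two halves are disjoint and contained in $W_I$, and the left one is higher. Hence every $\chi_j$ and $\chi$ is concave, and all slopes of $\chi$ on $I$ lie in $W_I$.

A query with $y_2\le0$ is answered by one of $0$, $(0,1)$, $(1,1)$, and is resolved at every depth. Any other query can be scaled to $(-t,1)$. Call it resolved at depth $j$ if $t$ lies in no window $W_I$ with $|I|=2^{-j}$. In that case $\chi(x)-tx$ is strictly monotone on each such interval. Its maximizer is then a multiple of $2^{-j}$, where $\chi=\chi_j$. This proves property 1.

If $t\in W_I$, then $t$ lies in the window of a half of $I$ only when $\omega_I$ falls in a given interval of length $6/20$. This proves property 2.

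Now fix $\chi$. With probability at least $0.999$, we have $\|b-\bar b\|_\infty\le0.4$. Then $b$ is within distance $1.4$ of $K$, and the slopes of $\chi$ are at most $3c_0$ in absolute value. So $u^*=(x,1+\chi(x))$ with $|x-b_1|\le5c_0$.

For fixed $b_2$, the abscissa $x$ is a nondecreasing 1-Lipschitz function of $b_1$. Thus $b_1-x$ is nondecreasing, with total variation at most $10c_0$. Writing $1=x'+(1-x')$ shows that, for any Borel set $X$, the values of $b_1$ with $x\in X$ have measure at most $|X|+10c_0$.

Let $X$ consist of the points of $[0,1]$ within $c_02^{-J}$ of a multiple of $2^{-J}$, so that $|X|=2c_0$. The density of $b_1$ is at most $4$. Therefore, with probability at least $0.999-48c_0>0.9$, the data lie in the box above and $x\notin X$. In that case $\chi(x)-\chi_J(x)\ge c_0^2\,40^{-J}$. The set $K_J$ lies below a supporting line of $1+\chi_J$ at $x$, whose slope is at most one in absolute value. Hence

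$$
\operatorname{dist}(u^*,K_J)\ge\tfrac12c_0^2\,40^{-J}.
$$

This event and the event that the output lies in $K_J$ hold together with probability at least $4/5$.

*Part (b).* Let level $j$ consist of one variable $\omega_j$, uniform on $[-1,1]$. Set $P_0=0$ and $P_{j+1}=P_j+20^{-j}\omega_j$, so that $|P_i-P_j|\le2\cdot20^{-j}$ for $i\ge j$. The dictionary consists of $0$, the point $b=(0,1)$, and the atoms

$$
a_j^\pm=b+2^{-j}\big(\pm1,\ \pm P_j-3\cdot20^{-j}\big),\qquad j\ge0.
$$

It is compact, and $u^*=b$ and $y^*=0$. Let $K_j$ be the convex hull of $0$ and the atoms $a_i^\pm$ with $i\le j$.

A query with $y_2\le0$ is answered by $a_0^+$ or $a_0^-$, and is resolved at every depth. For a query $y=(-t,1)$,

$$
\max_\pm\langle a_j^\pm-b,y\rangle=2^{-j}\big(|t-P_j|-3\cdot20^{-j}\big).
$$

Call the query resolved at depth $j$ if $|t-P_j|>8\cdot20^{-j}$. The value above is then positive. It also exceeds $2^{-j-1}(|t-P_j|+2\cdot20^{-j})$, which bounds the value for every $i>j$. This proves property 1.

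The query is unresolved at depth $j+1$ only when $\omega_j$ falls in a given interval of length $16/20$, which has probability at most $2/5$. This proves property 2.

Finally, take $y=(-P_J,1)$, for which $\|y\|\le3$. Every generator $a$ of $K_J$ satisfies $\langle a-b,y\rangle\le-40^{-J}$. Hence $\operatorname{dist}(u^*,K_J)\ge\frac13\,40^{-J}$. ∎
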